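# Small-depth circuits move the mean Fourier level only slightly

Claude

*Autonomous unpublished manuscript*

## Abstract

The theorem of Linial, Mansour and Nisan, sharpened by Håstad and by Tal, locates the Fourier mass of a function $f$ computed by a small-depth circuit. We ask what multiplication by $f$ does to the Fourier mass of an arbitrary real function $g$. Let $f$ be $\pm1$-valued, of constant depth and polynomial size, and fix $\epsilon>0$. We prove that if $g$ has mean Fourier level $\ell$, then the mean level of $fg$ differs from $\ell$ by at most $(1+\ell)^{1/2+\epsilon}\,\mathrm{polylog}(n)$. The exponent $1/2$ cannot be lowered. It follows that such circuits have spectral sensitivity at most $n^{1/2+o(1)}$. For large $n$ they cannot agree with parity on any subset of the cube, however sparse, of average degree at least $n^{1/2+\epsilon}$.

Keywords: Constant depth circuits, discrete Fourier transform, spectral sensitivity, switching lemma.

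## 1 Introduction

Suppose that $f:\{0,1\}^n\to\{\pm1\}$ has a circuit of constant depth $d$ and size $2^s$. Linial, Mansour and Nisan [17] used the switching lemma [10] to show that $f$ has little Fourier mass on large sets. Håstad [11] bounded the mass on sets of size at least $t$ by $2^{-\Omega(t/s^{d-1})}$ for $t\le s^d$, and Tal [19] removed the condition on $t$. There are also versions for product distributions [8] and for certain Ising models [5].

These results describe the product of $f$ with the constant function. We study its product with an arbitrary function. For a nonzero real function $g$, define the *mean level*

$$L(g)=\frac{\sum_\alpha|\alpha|\,\hat g_\alpha^2}{\sum_\alpha\hat g_\alpha^2}.$$

How far can $L(fg)$ be from $L(g)$? Multiplication by parity replaces $L(g)$ by $n-L(g)$. A single $\wedge$-gate can move a mean level $\ell$ by about $\sqrt\ell$. We prove that small-depth circuits cannot do much more than one gate. For $0<\epsilon\le1/2$, $s\ge2$ and every nonzero $g$,

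$$|L(fg)-L(g)|\le s^{O(d/\epsilon)}\,(1+L(g))^{1/2+\epsilon}. \tag{1}$$

For constant $g$, Boppana's bound $O(s^{d-1})$ [3] has a better power of $s$. The point of (1) is that $g$ is unrestricted.

The largest shift over all $g$ is a known quantity. It is the *spectral sensitivity* $\lambda(f)$, the top eigenvalue of the graph formed by the edges of the cube on which $f$ changes value. This quantity underlies Huang's proof of the sensitivity conjecture [13, 1]. Its square is Koutsoupias' strengthening [16] of Khrapchenko's bound on formula size [15]. From (1) we get

$$\lambda(f)\le\sqrt n\cdot2^{O(\sqrt{d\log s\log n})}.$$

Bounds near $\sqrt n$ were known for depth two with small bottom fanin [1] and for formulas of nearly linear size [16]. We know of no earlier bound $n^{1-\Omega(1)}$ for general circuits of constant depth and polynomial size. Up to a constant factor $\lambda(f)$ is at most the approximate degree [1], but for such circuits the approximate degree can be $n^{1-\delta}$ for any fixed $\delta>0$ [4].

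In particular, for fixed $\gamma>0$, a Khrapchenko bound of $n^{1+\gamma}$ implies an exponential lower bound at every constant depth. The same is false for formula lower bounds obtained in other ways. There are functions of constant depth and polynomial size whose formula size is nearly quadratic [2], and even nearly cubic [7].

The obstacle is the one that occupies most of [11], namely bottom gates of large fanin. Under the uniform distribution such a gate is almost constant. Here the relevant distribution is proportional to $g^2$, and it may live exactly where the wide gates change value. We therefore cannot discard a set of inputs because it is small, and we need restrictions that simplify the circuit at every input.

As in [11], we fix variables greedily while accounting for the Fourier mass. Our procedure is not allowed to see a small random set of variables. If revealing a hidden variable would not affect the procedure, that variable can be kept free while the depth is reduced. If one of its values would affect the procedure, we predict that it has the other value. Few of these predictions are wrong. This lets us fix most predicted variables while paying only the square root of the usual price.

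Several ingredients come from elsewhere. Treating all gates with one common set of fixed variables follows the multi-switching lemmas [14, 12]. Predicting a variable from a clause is the idea behind [18]. The random thresholds are modelled on the sparse vector technique of differential privacy [6]. One count of wrong predictions is the leave-one-out argument for support vectors [20, 9]. Restrictions that treat the two values of a variable differently, with a similar square root, are used for formulas in [7].

Section 2 fixes notation and Section 3 analyzes the greedy procedure. We prove (1) in Section 4. In Section 5 we apply it to parity and show that the exponent $1/2$ is optimal.

## 2 Preliminaries

Circuits consist of negations and of $\wedge$-gates and $\vee$-gates of unbounded fanin. The size counts both gates and input variables. Logarithms are to base 2.

Fix an integer $s\ge2$ and put $k=4s$. For $d\ge2$, let $\mathcal C_d$ be the class of functions of at most $2^s$ variables that are computed from literals by $d$ alternating levels of gates, with fanin at most $k$ on the bottom level and at most $2^s$ gates on the other levels. Gates without inputs are allowed. The class is closed under negation and under fixing variables.

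A general circuit of depth $d$ and size $2^s$ can be put in this form by moving the negations to the inputs and inserting gates of fanin one, including a whole level of them at the bottom. This replaces $d$ and $s$ by $O(d)$ and $O(s)$. It is therefore enough to prove (1) for $\mathcal C_d$.

### 2.1 Fourier transforms

We write $\hat g_\alpha=2^{-n}\sum_xg(x)(-1)^{\sum_{i\in\alpha}x_i}$ and $F(g,t)=\sum_{|\alpha|\ge t}\hat g_\alpha^2$. Let $x^i$ be $x$ with bit $i$ flipped, and put

$$\|g\|^2=\sum_xg(x)^2,\qquad\mathcal E(g)=\frac14\sum_{x,i}\big(g(x)-g(x^i)\big)^2.$$

By Plancherel's equality, $\mathcal E(g)=L(g)\|g\|^2$.

A pair $(x,i)$ is *sensitive* for $f$ if $f(x)\ne f(x^i)$. Define

$$B_f(g)=\sum_{(x,i)\text{ sensitive}}g(x)g(x^i).$$

This is the quadratic form of the adjacency matrix $A_f$ of the sensitive edges, and $\lambda(f)=\|A_f\|\le n$. Expanding the squares gives

$$\mathcal E(fg)-\mathcal E(g)=B_f(g). \tag{2}$$

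Hence $\lambda(f)$ is the maximum of $|L(fg)-L(g)|$. We also have

$$|B_f(g)|\le B_f(|g|),\qquad L(|g|)\le L(g). \tag{3}$$

### 2.2 Restrictions

We identify a restriction with the subcube of inputs consistent with it. Our random restrictions depend on the input.

**Definition 2.1** *A scheme for $f$ assigns to each input $x$ a probability distribution $P(\cdot\mid x)$ on a finite set of outcomes. Each outcome $\omega$ comes with a subcube and a Boolean function $f_\omega$ on that subcube. If $P(\omega\mid x)>0$, then $x$ lies in the subcube and $f_\omega(x)=f(x)$. The overlap of the scheme at $(x,i)$ is*

$$\phi(x,i)=\sum_\omega\sqrt{P(\omega\mid x)P(\omega\mid x^i)}.$$

For a nonnegative function $u$, let $u_\omega(x)=u(x)\sqrt{P(\omega\mid x)}$. We regard $u_\omega$ as a function on the subcube of $\omega$, so that $\mathcal E(u_\omega)$ involves only the free variables.

**Lemma 2.2** *For every scheme, $\sum_\omega\|u_\omega\|^2=\|u\|^2$ and*

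$$\sum_\omega B_{f_\omega}(u_\omega)=\sum_{(x,i)\text{ sensitive for }f}\phi(x,i)\,u(x)u(x^i).$$

**Proof:** The first identity holds because $P(\cdot\mid x)$ is a distribution. If $u_\omega(x)u_\omega(x^i)\ne0$, then $f_\omega$ agrees with $f$ at both points, so the pair is sensitive for both functions or for neither. Summing over $\omega$ gives the second identity. ■

## 3 A greedy procedure

Throughout this section $G_1,\dots,G_m$, with $m\le2^s$, are CNFs. Each clause has at most $k$ literals, on distinct variables. Let $p=1/(2k)$ and let $0<q\le1/(12k^2)$. We make three independent random choices.

1. A set $H$ of *hidden* variables contains each variable independently with probability $p$.
2. A set $R$ contains each variable independently with probability $q$.
3. Independent thresholds $\theta_1,\dots,\theta_m\in\{0,\dots,s\}$ satisfy $\Pr[\theta_j\le t]=2^{t-s}$ for $t=0,\dots,s$.

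For every real $M\ge0$ we have

$$\Pr[\theta_j\le M+1]\le2\Pr[\theta_j\le M]. \tag{4}$$

Fix an input $x$. A clause is *visible* if it has no hidden variable. The gate $G_j$ is *alive* if $x$ satisfies all its visible clauses, and *dead* otherwise. For a clause $C$, let $T_C$ be the set of variables whose literals in $C$ are true at $x$.

The procedure starts with $V=R$ and performs the following step for $j=1,\dots,m$.

> If $G_j$ is dead, do nothing. Otherwise, call a visible clause $C$ of $G_j$ a *constraint* if $T_C\subseteq V$. Let $y_j\in\mathbb R^n$ be the vector of least Euclidean norm such that $\sum_{v\in T_C}y_j(v)\ge1$ for every constraint $C$. If $\|y_j\|^2\ge\theta_j$, then $G_j$ *fires*: record $(j,y_j)$ and delete the support of $y_j$ from $V$.

When $G_j$ is alive, the sets $T_C$ of its constraints are nonempty. Thus $y_j$ exists, and it is unique by strict convexity. Let $\tau(x,H,R)$ be the list of records, with the thresholds suppressed from the notation. Let $X$ be the set of deleted variables.

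**Lemma 3.1** *At a step where $G_j$ is alive, the vector $y_j$ is nonnegative and supported in $V\setminus H$. There is a set of at most $|\mathrm{supp}\,y_j|$ constraints, called a basis, for which $y_j$ is already the solution of least norm.*

**Proof:** The Karush–Kuhn–Tucker conditions say that a feasible vector is optimal exactly when it is a nonnegative combination of the indicator vectors of the sets $T_C$ of tight constraints. This gives the first claim. By Carathéodory's theorem for cones, we can use linearly independent indicator vectors with positive coefficients. They are all supported in $\mathrm{supp}\,y_j$, which bounds their number. The same conditions show that $y_j$ is optimal for these constraints alone. ■

We choose each basis by a fixed rule. The supports of the fired gates are disjoint, so their bases contain at most $|X|$ clauses in total.

The list $\tau(x,H,R)$ does not depend on the values of the hidden variables, nor on which of them belong to $R$. Write $x^{i\to b}$ for $x$ with bit $i$ set to $b$. For $i\in H$, call the value $b$ *disruptive* for $i$ if

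$$\tau(x^{i\to b},H\setminus\{i\},R\setminus\{i\})\ne\tau(x,H,R).$$

Let $U\subseteq H$ be the set of variables that have a disruptive value. For $i\in U$, let $b$ be its smallest disruptive value and define the *prediction* $\sigma_i=1-b$. Neither $U$ nor $\sigma$ depends on the hidden bits of $x$. The set of wrong predictions is

$$W=\{i\in U:x_i\ne\sigma_i\}.$$

Finally, put

$$\pi_i(x)=\Pr[i\in U\mid i\in H],\qquad\Pi(x)=\sum_i\pi_i(x).$$

Then $\pi_i(x)=\pi_i(x^i)$ and $E|U|=p\Pi(x)$.

The definition of $U$ tests a variable only outside $R$. The next lemma shows that this test also controls its effect inside $R$.

**Lemma 3.2** *For every $x$ and $i$,*

$$\Pr\big[\tau(x,H,R)\ne\tau(x,H\cup\{i\},R)\ \big|\ i\in R\big]\le2\pi_i(x).$$

*Consequently $E|X|\le2q\Pi(x)$.*

**Proof:** The two lists are equal if $i\in H$. So fix $H$ and $R$ with $i\notin H$ and $i\in R$, and compare four runs with the same thresholds:

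- run $*$, on $(x,H\cup\{i\},R)$;
- run $b$, for $b=0,1$, on $(x^{i\to b},H,R\setminus\{i\})$;
- run $+$, on $(x,H,R)$.

Let $D$ be the event that run $0$ or run $1$ produces a different list from run $*$. The average of $\Pr_\theta[D]$ over our choice of $H$ and $R$ is $\pi_i(x)$. We show that run $+$ differs from run $*$ with probability at most $2\Pr_\theta[D]$.

At step $j$, consider what each run would do if its earlier records were those of run $*$. Up to the comparison with $\theta_j$, this is determined by $\theta_1,\dots,\theta_{j-1}$. The four sets $V$ would agree outside $i$. If $G_j$ is dead in run $*$, it is dead in all four runs. Every constraint of run $*$ is also a constraint in each other run where $G_j$ is alive.

Call the step *disturbed* if $G_j$ is alive in run $*$ and, in run $0$ or run $1$, it is dead or has a different optimal vector.

We claim that all four runs act alike at a step that is not disturbed. We may assume that $G_j$ is alive in run $*$, with optimal vector $y$. Then it is alive in run $x_i$, and hence in run $+$. Let $C$ be a constraint of run $+$ that contains the variable $i$, and let $b$ falsify the literal of $i$ in $C$. In run $b$ the clause $C$ is a constraint, with set of true variables $T_C\setminus\{i\}$. So $y$ satisfies it there, and since $y\ge0$ it also satisfies it in run $+$. Thus $y$ is feasible, and therefore optimal, in run $+$. This proves the claim.

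At a disturbed step, let $M_j$ be the largest squared norm of the optimal vector among those of the runs $*,0,1$ in which $G_j$ is alive. If $\theta_j>M_j$, none of these three runs fires. If $\theta_j\le M_j$, then run $0$ or run $1$ departs from run $*$. Indeed, if run $*$ fires, the run that makes the step disturbed does not produce the same record. If run $*$ does not fire, one of the other two does. Hence $D$ occurs exactly when some disturbed step has $\theta_j\le M_j$.

Suppose that $G_j$ is alive in run $+$. Take the optimal vector of run $x_i$ and change its coordinate $i$ from $0$ to $1$. The result is feasible for run $+$, so the optimal squared norm there is at most $M_j+1$. Run $+$ can therefore depart from run $*$ only if some disturbed step has $\theta_j\le M_j+1$.

Condition on $j$ being the first such step, and on $\theta_1,\dots,\theta_{j-1}$. By (4), we have $\theta_j\le M_j$ with probability at least $1/2$, and then $D$ occurs. This proves the first statement.

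Run $*$ never deletes $i$. Hence $\Pr[i\in X]\le2q\pi_i(x)$, and summing over $i$ proves the second statement. ■

We next show that wrong predictions are rare at every input.

**Lemma 3.3** *For every $x$, $E|W|\le kq\Pi(x)+k/2$.*

**Proof:** If $i\in W$, then $x_i$ is disruptive for $i$. Let $j$ be the first step at which the run on $(x,H\setminus\{i\},R\setminus\{i\})$ departs from the run on $(x,H,R)$. Call these the new and the old run. The gate $G_j$ is alive in the old run, and there are two cases.

*Case 1: $G_j$ is alive in the new run.* The two optimal vectors differ, and at least one run fires. The new run has all the old constraints, so its optimum is at least as large, and it fires. Its basis must contain a clause with the variable $i$. Otherwise the basis would consist of old constraints and the two vectors would be equal.

Given $i\in H$, the pair $(H\setminus\{i\},R\setminus\{i\})$ is distributed as $(H,R)$ conditioned on $i\notin H\cup R$. The latter event has probability at least $1/2$. So the probability that $i$ falls under Case 1 is at most

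$$2p\,\Pr[\,i\text{ occurs in a basis clause of a fired gate in the run on }(x,H,R)\,].$$

At most $k|X|$ variables occur in these clauses. The expected number of variables under Case 1 is thus at most $2pk\,E|X|=E|X|$.

*Case 2: $G_j$ is dead in the new run.* Then $G_j$ fires in the old run. Let $Z_j$ be the number of $i\in H$ such that $G_j$ is alive with hidden set $H$ and dead with hidden set $H\setminus\{i\}$. We claim that $\Pr[Z_j\ge t]\le2^{-t}$ for every positive integer $t$.

The gate is alive exactly when $H$ meets all its clauses that are false at $x$. Build a set $J\subseteq H$ in rounds. In each round take the first false clause that does not meet $J$, and test its untested variables for membership in $H$, one at a time. Add the first member found to $J$ and end the round. Stop if no member is found or no such clause remains.

Each round adds a variable with conditional probability at most $kp=1/2$. If the gate is alive, the final $J$ meets every false clause, so it contains every variable counted by $Z_j$. This proves the claim.

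It follows that $\sum_jE\max(Z_j-s,0)\le m2^{-s}\le1$. A fired gate either deletes a variable or has $\theta_j=0$, so the expected number of fired gates is at most $E|X|+1$. The expected number of variables under Case 2 is therefore at most $s(E|X|+1)+1$.

Together the cases give $E|W|\le(s+1)(E|X|+1)$. Now use $s+1\le k/2$ and Lemma 3.2. ■

If $u$ has small mean level, few variables can be predicted well under the distribution $u^2$. This gives the following bound.

**Lemma 3.4** *If $\|u\|=1$, then $\sum_xu(x)^2\Pi(x)\le8(L(u)+k^2)$.*

**Proof:** Denote the sum by $N$. Fix the random choices, and write $U(x)$ and $W(x)$ to show the input. If $i\in U(x)\setminus W(x)$, then $i\in W(x^i)$, and

$$u(x)^2\le2u(x^i)^2+2\big(u(x)-u(x^i)\big)^2.$$

Each edge of the cube arises from at most one such pair $(x,i)$, and its direction is in $H$. Hence

$$\sum_xu(x)^2|U(x)|\le3\sum_xu(x)^2|W(x)|+\sum_{i\in H}\sum_x\big(u(x)-u(x^i)\big)^2.$$

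Taking expectations and using Lemma 3.3 gives $pN\le3kqN+3k/2+4pL(u)$. Multiply by $2k$ and use $6k^2q\le1/2$ to get $N\le6k^2+8L(u)$. ■

## 4 Circuits of arbitrary depth

We can now prove the main result.

**Theorem 4.1** *There is an absolute constant $C$ with the following property. Let $f:\{0,1\}^n\to\{\pm1\}$ be computed by a circuit of depth $d\ge1$ and size at most $2^s$, where $s\ge2$. Then for every $0<\epsilon\le1/2$ and every nonzero $g:\{0,1\}^n\to\mathbb R$,*

$$|L(fg)-L(g)|\le s^{Cd/\epsilon}\,(1+L(g))^{1/2+\epsilon}.$$

We first turn the procedure into two schemes. Let $f\in\mathcal C_d$ with $d\ge3$. Negating $f$ does not change $B_f$, so we may assume that the gates on the second level from the bottom are CNFs. Apply Section 3 to these gates.

The first scheme keeps the depth and leaves few variables free.

**Lemma 4.2** *There is a scheme for $f$ with all $f_\omega\in\mathcal C_d$ and*

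$$\phi(x,i)\ge\tfrac12\sqrt q\,\pi_i(x).$$

*On input $x$, the expected number of free variables is at most $2kq\Pi(x)+k/2$.*

**Proof:** Put $r=2k^2q$ and run the procedure. Let $S$ contain all of $W$, and each variable of $U\setminus W$ independently with probability $r$. Fix the variables outside $S$ according to $x$. The outcome consists of $H$, $R$, the thresholds and this restriction, and $f_\omega$ is the restricted function. We have $E|S|\le rp\Pi(x)+E|W|$, so the bound on the number of free variables follows from Lemma 3.3.

Fix $H$, $R$ and thresholds for which $i\in U$. The inputs $x$ and $x^i$ have the same $U$ and $\sigma$, and by symmetry we may assume $x_i=\sigma_i$. On input $x^i$ the variable $i$ is always free. Every restriction that leaves $i$ free is exactly $r$ times as likely on input $x$ as on input $x^i$. Thus $\phi(x,i)\ge\sqrt r\,\Pr[i\in U]=\sqrt r\,p\,\pi_i(x)\ge\frac12\sqrt q\,\pi_i(x)$. ■

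The second scheme is a switching lemma that is valid at every input.

**Lemma 4.3** *There is a scheme for $f$ with all $f_\omega\in\mathcal C_{d-1}$ such that*

$$\phi(x,i)\ge\frac q{2k^4}\qquad\text{whenever }\pi_i(x)\le\frac1{32k}.$$

*If $u\ge0$ and $\|u\|=1$, then $\sum_\omega\mathcal E(u_\omega)\le L(u)+k^2$.*

**Proof:** Choose $R$ and the thresholds as before. Color the variables independently and uniformly with $2k$ colors. Each color class $H_c$ is distributed as $H$. Run the procedure on $(x,H_c,R)$ for every $c$, and let $X_c$ be the deleted set. Let $R'$ be a further random set that contains each variable independently with probability $k^{-4}$, and put

$$S_0(x)=(R\cap R')\setminus\bigcup_cX_c.$$

Consider a gate $G_j$ that is true at $x$. It is alive in every run. Let $Y_j$ be the set of variables $v$ such that $y_j(v)\ge1/k$ in some run in which $G_j$ does not fire. In such a run $\|y_j\|^2<s$, so

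$$|Y_j|\le2k\cdot k^2s=k^4/2.$$

Let $C$ be a clause of $G_j$ with $T_C\subseteq S_0(x)$. It misses some color $c$, so it is a constraint in run $c$. The support of $y_j$ in that run meets $T_C$, while $X_c$ does not. Hence $G_j$ does not fire in that run. Since $|T_C|\le k$, the set $T_C$ meets $Y_j$.

Every other clause of $G_j$ has a true literal outside $S_0(x)$. Therefore $G_j$ is forced to be true by the values of $x$ outside $S_0(x)$ together with its values on $Y_j\cap S_0(x)$.

Say that $x$ *fails* if $|Y_j\cap R'|>k$ for some gate true at $x$. The sets $Y_j$ do not depend on $R'$. So for any variable $i$, conditioned on $i\in R\cap R'$, the probability of failure is at most

$$2^s\left(\frac{k^4}2\cdot k^{-4}\right)^k=2^{-3s}.$$

Let $S(x)=\emptyset$ if $x$ fails, and $S(x)=S_0(x)$ otherwise. Let $\rho$ fix the variables outside $S(x)$ according to $x$. The outcome $\omega$ consists of all the random choices together with $\rho$.

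To define $f_\omega$, apply $\rho$ to the circuit and replace each restricted $G_j$ by the disjunction of all terms of at most $k$ literals that imply it. These disjunctions merge with the level above, so $f_\omega\in\mathcal C_{d-1}$. A gate that is true at $x$ has such a term true at $x$, by the argument above, or trivially if $x$ fails. A gate that is false at $x$ has no such term true at $x$. Hence $f_\omega(x)=f(x)$, and we have a scheme.

Now condition on $i\in R\cap R'$. Apply Lemma 3.2 to both $x$ and $x^i$, for each color. Except with probability $8k\pi_i(x)$, the two lists for each color $c$ are both equal to $\tau(x,H_c\cup\{i\},R)$. In that case $i\in S_0(x)=S_0(x^i)$. Allowing for failure at the two points, we get

$$\Pr\big[i\in S(x)=S(x^i)\ \big|\ i\in R\cap R'\big]\ge1-8k\pi_i(x)-2^{1-3s}. \tag{5}$$

The overlap equals $\Pr[i\in S(x)=S(x^i)]$. If $\pi_i(x)\le1/(32k)$, the right side of (5) is at least $1/2$, which gives the bound on $\phi$.

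It remains to bound $\sum_\omega\mathcal E(u_\omega)$. Fix the random choices, and consider an edge $\{x,x^i\}$. It can contribute only if $i\in R\cap R'$. If $i\in S(x)=S(x^i)$, its contribution is $\frac12(u(x)-u(x^i))^2$. Otherwise its contribution is at most $\frac12(u(x)^2+u(x^i)^2)$. Averaging and using (5) gives

$$\sum_\omega\mathcal E(u_\omega)\le\frac q{k^4}\Big(L(u)+4k\sum_xu(x)^2\Pi(x)+n2^{-3s}\Big).$$

By Lemma 3.4 and $n\le2^s$, this is at most $34qk^{-3}(L(u)+k^2)\le L(u)+k^2$. ■

**Proof of Theorem 4.1:** Put $\beta=1/2+\epsilon$. Let $K_d$ be the least number such that

$$B_f(u)\le K_d\,\|u\|^2\,(L(u)+k^2)^\beta$$

for all $f\in\mathcal C_d$ and all nonzero $u\ge0$. It is finite, since $B_f(u)\le2^s\|u\|^2$. By (2), (3) and the reduction in Section 2, it suffices to show that $K_d\le k^{O(d/\epsilon)}$.

Take $f\in\mathcal C_d$ and $u\ge0$ with $\|u\|=1$, and write $\Lambda=L(u)+k^2$.

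First let $d=2$. We may assume that $f$ is a CNF. Every sensitive edge has one endpoint $z$ that falsifies a clause, and such a $z$ lies on at most $k$ sensitive edges. Summing over the sensitive edges and using Cauchy–Schwarz,

$$B_f(u)\le2\sum u(z)^2+2\sum u(z)\,|u(z^i)-u(z)|\le2k+2\sqrt{2kL(u)}.$$

Hence $K_2\le2k$.

Now let $d\ge3$, and choose

$$q=(48k)^{-2/\epsilon}.$$

Since $\beta\le1$, Lemma 2.2 and Jensen's inequality show that every scheme with all $f_\omega\in\mathcal C_e$ satisfies

$$\sum_{(x,i)\text{ sensitive}}\phi(x,i)\,u(x)u(x^i)\le K_e\Big(\sum_\omega\mathcal E(u_\omega)+k^2\Big)^\beta. \tag{6}$$

Split $B_f(u)=B'+B''$, where $B'$ is the sum over the sensitive pairs with $\pi_i(x)>1/(32k)$.

For $B''$ we apply (6) to the scheme of Lemma 4.3 and obtain

$$B''\le\frac{2k^4}qK_{d-1}(2\Lambda)^\beta\le\frac{4k^4}qK_{d-1}\Lambda^\beta. \tag{7}$$

For $B'$, suppose first that $q\Lambda<k$. Use $u(x)u(x^i)\le\frac12(u(x)^2+u(x^i)^2)$ and $\pi_i(x)=\pi_i(x^i)$. Lemma 3.4 and $k\ge8$ then give

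$$B'\le32k\sum_xu(x)^2\Pi(x)\le256k\Lambda\le\frac{256k^2}q\le\frac{4k^4}q\Lambda^\beta. \tag{8}$$

Suppose instead that $q\Lambda\ge k$, and use the scheme of Lemma 4.2. The mean level of a function is at most its number of variables. So by Lemma 3.4,

$$\sum_\omega\mathcal E(u_\omega)+k^2\le16kq\Lambda+\frac k2+k^2\le18kq\Lambda.$$

The pairs counted in $B'$ have overlap at least $\sqrt q/(64k)$. Thus (6) and our choice of $q$ give

$$B'\le\frac{64k}{\sqrt q}K_d(18kq\Lambda)^\beta\le1152k^2q^\epsilon K_d\Lambda^\beta=\tfrac12K_d\Lambda^\beta. \tag{9}$$

Combining (7), (8) and (9), and taking the supremum over $f$ and $u$, we find

$$K_d\le\tfrac12K_d+\frac{4k^4}q(1+K_{d-1}).$$

Since $K_d$ is finite, $K_d\le8k^4q^{-1}(1+K_{d-1})$. Induction on $d$ gives $K_d\le k^{O(d/\epsilon)}$. ■

The theorem also yields a tail bound above an arbitrary level.

**Corollary 4.4** *Let $f$ be as in Theorem 4.1, with $n\ge2$. Then*

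$$\lambda(f)\le\sqrt n\cdot2^{O(\sqrt{d\log s\log n})}.$$

*If $g$ has degree at most $\ell$ and $\sum_\alpha\hat g_\alpha^2=1$, then $F(fg,\ell+t)\le(\lambda(f)/t)^2$ for every $t>0$.*

**Proof:** Use $L(g)\le n$ and take $\epsilon=\sqrt{d\log s/\log n}$ in Theorem 4.1. If this value exceeds $1/2$, the bound $\lambda(f)\le n$ suffices.

For the second claim, let $\mathcal L$ be the operator that multiplies $\hat g_\alpha$ by $|\alpha|$, and let $M_f$ be multiplication by $f$. Since $\mathcal Lg(x)=\frac12\sum_i(g(x)-g(x^i))$, we have $\mathcal LM_f-M_f\mathcal L=M_fA_f$, which has norm $\lambda(f)$.

Let $Q$ be the block of $M_f$ that maps levels at most $\ell$ to levels at least $\ell+t$. Then $\|\mathcal LQ\|\ge(\ell+t)\|Q\|$ and $\|Q\mathcal L\|\le\ell\|Q\|$. The difference $\mathcal LQ-Q\mathcal L$ is a block of $M_fA_f$, so $t\|Q\|\le\lambda(f)$. ■

## 5 Parity on subsets of the cube

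The *average degree* of a nonempty set $Z\subseteq\{0,1\}^n$ is that of the subgraph it induces in the cube. No assumption on the density of $Z$ is made below.

**Corollary 5.1** *Let $0<\gamma\le1/2$, and let $f$ be as in Theorem 4.1. Then $s\ge n^{\Omega(\gamma^2/d)}$ in each of the following cases.*

1. *The function $f$ agrees with parity on a set $Z$ of average degree at least $n^{1/2+\gamma}$.*
2. *There are nonempty sets $A\subseteq f^{-1}(1)$ and $A'\subseteq f^{-1}(-1)$, joined by $e$ edges, whose Khrapchenko bound $e^2/(|A||A'|)$ is at least $n^{1+\gamma}$.*

**Proof:** In the first case let $u$ be the indicator of $Z$. In the second let $u=1_A/\sqrt{|A|}+1_{A'}/\sqrt{|A'|}$. Either way $\lambda(f)\ge B_f(u)/\|u\|^2\ge n^{1/2+\gamma}$. Apply Theorem 4.1 with $\epsilon=\gamma/2$. ■

The same argument gives a correlation bound. If $Z$ has average degree $D>0$, at most a fraction $\lambda(f)/D$ of its edges are sensitive. The two endpoints of any other edge cancel in the correlation of $f$ with parity. So when the points of $Z$ are weighted by their degrees, this correlation is at most $\lambda(f)/D$ in absolute value.

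The threshold $\sqrt n$ is correct. Arrange $n=m^2$ variables in a square. Let $Z_1$ contain the inputs with exactly one 1 in each row. Let $Z_0$ contain those with one empty row and exactly one 1 in each other row. The set $Z_0\cup Z_1$ induces a regular graph of degree $m=\sqrt n$. On this set, parity is computed up to sign by the CNF with $m$ clauses which says that no row is empty.

The exponent $1/2$ in Theorem 4.1 is also optimal. Let $f$ be the $\wedge$ of $m$ variables. Let $g$ equal $\sqrt m$ at the all-ones input, $1$ at its neighbors, and $0$ elsewhere. Then

$$L(g)=\frac{m-\sqrt m}2,\qquad L(fg)=\frac{m+\sqrt m}2.$$

Some power of $s$ is needed as well. Fix $d\ge2$, and replace each variable of this example by the parity of $b^{d-1}$ new variables. This multiplies both mean levels by $b^{d-1}$. For $m\le2^b$, the folklore construction recalled in [11, Section 5] computes the new function in depth $d$ and size $2^{O(b)}$. It has $n=mb^{d-1}$ variables and spectral sensitivity at least $\sqrt{nb^{d-1}}$.

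We do not know whether $\lambda(f)=O(\sqrt{ns^{d-1}})$ holds at every fixed depth. Our proof loses a power of $s$ each time Lemma 4.2 is applied, and this is the source of the $\epsilon$ in Theorem 4.1. We also leave open whether the quadratic decay in Corollary 4.4 can be made exponential, as it is for constant $g$.
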